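# ADMM-Based Optimal Power Flow Controllers Without Timescale Separation: An Exact Condition on Linear Inverter Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the feedback controller of Zhang, Hong, Dall'Anese, Dhople, and Xu, which uses the alternating direction method of multipliers (ADMM) to drive inverters to a solution of a linearized optimal power flow (OPF) problem. Their convergence theorem assumes that the mismatch between setpoints and outputs is summable along the closed-loop trajectory. We replace this hypothesis with a test on each device. Suppose that each inverter applies a stable rational transfer function F, with F(0) = 1, to both of its power commands. If every such F has a convex impulse response and satisfies |2F − 1| ≤ 1 on the imaginary axis, then the unmodified controller converges for every sampling period and every penalty. The problem data are constant, and only convexity, a primal-dual solution, and a standard rank or stepsize condition are required. First-order inverters with arbitrary, unequal time constants pass the test. Conversely, if F fails the test, then for every sufficiently small sampling period there is a convex problem on which inverters of type F, together with first-order and instantaneous ones, oscillate forever.**

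***Index Terms*—ADMM, feedback optimization, inverter dynamics, optimal power flow, timescale separation.**

## I. Introduction

This paper concerns distribution feeders in which an optimization algorithm runs in closed loop with inverter-interfaced renewable energy sources. In the controller of Zhang *et al.* [1], each ADMM iterate is sent to the inverters as a setpoint, and their measured outputs enter the next iteration. The main theorem of [1] gives convergence to a solution of a linearized OPF problem, provided that the differences between setpoints and outputs are summable. When the controller is faster than the inverters, these differences are generated by the loop itself, so the hypothesis cannot be checked from the device specifications. The objective here is to determine which linear inverter dynamics make it unnecessary.

Earlier inverter controllers include the dual-subgradient scheme of [2], which uses diminishing stepsizes, and the primal-dual and ADMM schemes of [3], [4], which come with bounds on the tracking error. Tolerance of summable errors is classical for ADMM [5] and for primal-dual splitting [6], [7]. Closed-loop guarantees for dynamic plants usually rest on timescale separation, through a small gain [8], [10] or a long sampling period [9]. Robust-control certificates for a given plant or communication network are developed in [11], [12]. The closest results that avoid timescale separation concern continuous-time gradient controllers. A dominance condition is used in [13], and a small-gain condition for order-preserving plants in [14]; both can typically be enforced by regularizing the cost, which moves the optimizer. In [15], the controller is augmented with an estimator built from a plant model, and the input cost is strongly convex.

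The main contribution of this paper is an explicit class of linear inverter responses for which the controller of [1] needs no timescale separation, together with a proof that the class cannot be enlarged. Unlike [13]–[15], the analysis treats a sampled-data loop, merely convex and possibly nonsmooth inverter costs, and hard steady-state network constraints. It uses neither regularization nor a model of the inverters in the controller. Those works do allow plants outside the class considered here.

The convergence proof belongs to the Zames–Falb multiplier tradition [16], brought to optimization algorithms in [17]. Its memory term is in the spirit of Levin's functional for Volterra equations with convex kernels [18]. The converse borrows the ideas of raising the dimension to make multiplier tests exact [19] and of realizing cycles with polytopes [20].

The contributions are as follows.

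- Convergence is proved for every sampling period when each inverter has a response that is *admissible* in the sense of Definition 1, up to summable errors (Theorem 1). The main theorem of [1] is the case in which all responses equal 1.
- Without such errors, the last-iterate residual is $o(1/\sqrt k)$, and convergence is linear under a local error bound (Theorem 2).
- Every inadmissible response produces periodic orbits at all small sampling periods, in a suitable network that also contains first-order and instantaneous inverters (Theorem 3).

## II. Problem Formulation

### A. Notation

Let $j:=\sqrt{-1}$, and let $\|\cdot\|$ be the Euclidean norm. The projection onto a closed convex set $\mathcal C$ is $\mathcal P_{\mathcal C}$, and its normal cone is $N_{\mathcal C}$. For sequences, $\delta a^k:=a^k-a^{k-1}$ and $(q*a)^k:=\sum_{n\ge0}q_na^{k-n}$. The letter $C$ denotes a constant independent of $k$, whose value may change from line to line.

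### B. Problem setup

The linearized OPF problem of [1] has the form

$$
\min_{\Delta\in\mathcal V,\ u_i\in\mathcal Y_i}\ H(\Delta)+\sum_{i=1}^NG_i(u_i)\quad\text{s.t.}\quad\Phi\Delta-u+d=0. \tag{1}
$$

Here $\Delta\in\mathbb R^{2N}$ contains the voltage deviations, $u_i\in\mathbb R^2$ the active and reactive setpoints at node $i$, and $d$ the constant loads. The matrix $\Phi\in\mathbb R^{2N\times2N}$ describes the network. A node without an inverter has $\mathcal Y_i=\{0\}$.

Let $\mathcal G_i$ equal $G_i$ on $\mathcal Y_i$ and $+\infty$ elsewhere, and put $\mathcal G(u):=\sum_i\mathcal G_i(u_i)$. Let $W^*$ be the set of $w=[u;\Delta;\lambda]$ satisfying

$$
-\lambda\in\partial\mathcal G(u),\qquad\Phi^\top\lambda\in\nabla H(\Delta)+N_{\mathcal V}(\Delta),\qquad\Phi\Delta+d=u. \tag{2}
$$

**Assumption 1.** *The sets $\mathcal V$ and $\mathcal Y_i$ are closed and convex. The functions $H$ and $G_i$ are finite and convex, and $\nabla H$ is $\gamma$-Lipschitz. The set $W^*$ is nonempty.*

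The set $W^*$ is the zero set of the continuous residual

$$
D(w):=\begin{pmatrix}u-\operatorname{prox}_{\mathcal G}(u-\lambda)\\ \Delta-\mathcal P_{\mathcal V}(\Delta-\nabla H(\Delta)+\Phi^\top\lambda)\\ \Phi\Delta-u+d\end{pmatrix}.
$$

### C. Inverter responses

A *response* is a proper, real rational, scalar transfer function $F$ with poles in the open left half-plane and $F(0)=1$. It can be written as

$$
F(s)=\beta+\int_0^\infty p(t)e^{-st}\,dt,\qquad p(t)=c^\top e^{At}b, \tag{3}
$$

with $A$ Hurwitz. We call $p$ its impulse response and $\beta$ its feedthrough.

Given a sampling period $h>0$, the setpoint $u_i^k$ is held on $((k-1)h,kh]$. Let $y_i^{\rm lin}(t)$ be obtained by passing each of its two components through a response $F_i$, from an arbitrary initial state. The measured output is

$$
y_i^k=y_i^{\rm lin}(kh)+\xi_i^k, \tag{4}
$$

where $\xi_i^k$ collects everything that the linear model omits.

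**Definition 1.** *A response is* admissible *if*

- *(A1) $p$ is convex on $[0,\infty)$; and*
- *(A2) $|2F(j\Omega)-1|\le1$ for all $\Omega\in\mathbb R$.*

Both conditions are unchanged when time is rescaled. They restrict the shape of a response and place no limit on how slow it is.

**Assumption 2.** *Every $F_i$ is admissible, and $\sum_k\|\xi^k\|<\infty$.*

## III. Analysis of the Online OPF Solver

### A. ADMM-based feedback control

For a penalty $\rho>0$, the controller of [1] performs (5a) (Option 1) or (5b) (Option 2), followed by (5c) and (5d):

$$
\Delta^k=\arg\min_{\Delta\in\mathcal V}\ H(\Delta)+\tfrac\rho2\|\Phi\Delta+d-y^{k-1}-\lambda^{k-1}/\rho\|^2, \tag{5a}
$$

$$
\Delta^k=\mathcal P_{\mathcal V}\Big(\Delta^{k-1}-\tfrac1L\big[\nabla H(\Delta^{k-1})+\rho\Phi^\top(\Phi\Delta^{k-1}+d-y^{k-1}-\lambda^{k-1}/\rho)\big]\Big), \tag{5b}
$$

$$
\lambda^k=\lambda^{k-1}-\rho(\Phi\Delta^k+d-y^{k-1}), \tag{5c}
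$$

$$
u^k=\arg\min_u\ \mathcal G(u)+\tfrac\rho2\|\Phi\Delta^k+d-u-\lambda^k/\rho\|^2. \tag{5d}
$$

The bracket in (5b) is the gradient of the objective in (5a), as the text of [1] prescribes; the formula displayed there contains misprints.

**Assumption 3.** *For Option 1, $\Phi$ is invertible. For Option 2, $L>0$ and $S:=LI-\rho\Phi^\top\Phi\succeq\vartheta\gamma I$ for some $\vartheta>1/2$.*

For Option 1 we set $S:=0$. Assumption 3 involves neither $h$ nor the inverters. In [1] it is imposed with $\vartheta=1$; the threshold $1/2$ is the familiar one from open-loop splitting [6], [7].

### B. Convergence analysis

The main result is stated first. Write $w^k:=[u^k;\Delta^k;\lambda^k]$.

**Theorem 1.** *Let $h>0$ and $\rho>0$ be arbitrary, and let Assumptions 1–3 hold. From every initial condition, the closed loop (4)–(5) satisfies $w^k\to w^\infty$ for some $w^\infty\in W^*$, and $y^k\to u^\infty$. Moreover,*

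$$
\sum_{k\ge1}\big(\|u^k-y^k\|^2+\|D(w^k)\|^2\big)<\infty .
$$

*Remark.* The response $F=1$ is admissible. Choosing $F_i=1$ and $\xi^k=y^k-u^k$ therefore recovers [1, Theorem 1], whatever the true dynamics and sampling instants are. For inverters with admissible linear dynamics one takes $\xi=0$, and no hypothesis on the trajectory remains.

The proof uses three lemmas. Define

$$
\begin{aligned}
v^k&:=\Phi\Delta^k+d, & g^k&:=\rho(v^k-u^k)-\lambda^k,\\
m^k&:=y^k+\lambda^k/\rho, & z^k&:=[\sqrt\rho\,m^k;\,S^{1/2}\Delta^k].
\end{aligned}
$$

By (5d), $g^k\in\partial\mathcal G(u^k)$. For $w^*\in W^*$, define $v^*,g^*,m^*,z^*$ by the same formulas with $y^*:=u^*$. In particular, $g^*=-\lambda^*\in\partial\mathcal G(u^*)$. The first lemma concerns the controller alone.

**Lemma 1.** *Under Assumptions 1 and 3, there is a Lipschitz map $\mathcal T$ with $w^k=\mathcal T(z^{k-1})$ for $k\ge1$ and $w^*=\mathcal T(z^*)$ for all $w^*\in W^*$. There is also $\mu>0$ such that, for any sequence $y^k$ and all $k\ge2$,*

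$$
\tfrac12\delta\|z^k-z^*\|^2+\mu\|\delta z^k\|^2+\langle g^k-g^*+\rho(u^k-y^k),\,y^k-u^*\rangle\le0, \tag{6}
$$

$$
\tfrac12\delta\|\delta z^k\|^2+\langle\delta g^k+\rho(\delta u^k-\delta y^k),\,\delta y^k\rangle\le0. \tag{7}
$$

If $y^k=u^k$, the inner product in (6) is nonnegative by monotonicity. With a lag it has no sign, because a subgradient at the setpoint is paired with the output. The deficit will be covered by (7).

To this end, define the sampled kernel of a response and its transfer function by

$$
q_0:=\beta+\int_0^hp,\qquad q_n:=\int_{nh}^{(n+1)h}p\quad(n\ge1),\qquad F_h(\omega):=\sum_{n\ge0}q_ne^{-jn\omega}.
$$

The $q_n$ decay exponentially and sum to one. The next lemma shows that admissibility survives sampling at any period.

**Lemma 2.** *Let $F$ be admissible and $h>0$. Then $q$ is nonnegative and nonincreasing, and there is $\kappa>0$ such that*

$$
q_{n-1}-2q_n+q_{n+1}\ge\kappa q_n\quad(n\ge1), \tag{8}
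$$

$$
|2F_h(\omega)-1|\le1\quad(\omega\in\mathbb R). \tag{9}
$$

The last lemma concerns one inverter, whose index is dropped. Extend $u^k$ and $g^k$ to $k\le0$ by their values at $k=1$. Put $\bar y:=q*u$, and define the Bregman distances

$$
b_n^k:=\mathcal G(u^{k-n})-\mathcal G(u^k)-\langle g^k,u^{k-n}-u^k\rangle\ge0,\qquad n\in\mathbb Z .
$$

**Lemma 3.** *Let $q$ and $\kappa$ be as in Lemma 2. There are exponentially decaying matrices $J_n$, depending only on $q$, such that*

$$
A^k:=\rho\|(J*(u-u^*))^k\|^2,\qquad B^k:=\rho\|(J*\delta u)^k\|^2+\sum_{n\ge1}(q_n-q_{n+1})b_n^k
$$

*satisfy, for every $\alpha\in[0,\kappa]$,*

$$
\begin{aligned}
\alpha\,\delta A^k+\delta B^k\le{}&\alpha\langle g^k-g^*+\rho(u^k-\bar y^k),\,\bar y^k-u^*\rangle\\
&+\langle\delta g^k+\rho(\delta u^k-\delta\bar y^k),\,\delta\bar y^k\rangle .
\end{aligned} \tag{10}
$$

Since every small $\alpha$ is allowed, one value serves all inverters, however different their dynamics are.

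### C. Convergence rates

**Theorem 2.** *In the setting of Theorem 1, let $\xi=0$.*

1. *It holds that $\|u^k-y^k\|+\|D(w^k)\|=o(1/\sqrt k)$.*
2. *If $\operatorname{dist}(w,W^*)\le C\|D(w)\|$ for all $w$ near $w^\infty$, then $\|w^k-w^\infty\|$ and $\|y^k-u^\infty\|$ decay geometrically.*

The first rate matches the known last-iterate residual rate of ADMM without dynamics [21]. The constants in both parts may depend on $h$ and on the inverters.

A piecewise affine map with a nonempty zero set satisfies the error bound in part 2 near each of its zeros [22]. Part 2 therefore applies when $\mathcal V$ and the $\mathcal Y_i$ are polyhedra and the costs are piecewise linear-quadratic.

### D. Necessity of the requirements on the inverters

**Theorem 3.** *Let $F$ be a response that is not admissible. There are $\tau_0,h_0>0$ such that, for every $h\in(0,h_0)$, some instance of (1) has the following properties:*

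- *Assumptions 1 and 3 hold, and $\xi=0$;*
- *each $F_i$ equals $F$, $1$, or $1/(1+\tau_0s)$; and*
- *under either option, the closed loop has a periodic trajectory on which $u^k$ and $y^k$ are nonconstant.*

*The number $N$ of inverters depends on $h$. One may take $\Phi=I$, $d=0$, zero costs, $\rho=L=1$, boxes $\mathcal Y_i$, and a polytope $\mathcal V$. For Option 1, with a suitable $H$, one may instead prescribe any invertible $\Phi$ of that size and any box $\mathcal V$ with $0$ in its interior.*

Consider a family of responses containing $1$ and all first-order lags. By Theorems 1 and 3, the controller converges for all networks built from the family, all instances satisfying Assumptions 1 and 3, and all sampling periods *if and only if* every member of the family is admissible. All proofs are given in the Appendices.

## IV. Examples

*First-order inverters.* For $F(s)=1/(1+\tau s)$, the impulse response $e^{-t/\tau}/\tau$ is convex, and $2F-1=(1-\tau s)/(1+\tau s)$ has modulus one on the imaginary axis. Theorem 1 thus covers arbitrary time constants $\tau_i$ and arbitrary $h$. First-order models are the ones simulated in [1]. Since (A1) and (A2) are preserved by convex combinations, weighted averages of such lags are also admissible.

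*Complex poles.* Let $p(t)=\frac25(1-\beta)e^{-t}(2+\sin t)$ with $0\le\beta<1$. Then $p''(t)=\frac45(1-\beta)e^{-t}(1-\cos t)\ge0$. For $\beta\ge1/2$ the response is admissible, because $|2F-1|\le(2\beta-1)+2(1-\beta)=1$.

*Independence of the two conditions.* For $\beta=0$, the preceding $p$ has first and second moments $1$ and $9/5$. Hence $|2F(j\Omega)-1|^2=1+\frac25\Omega^2+O(\Omega^4)$, so (A1) holds and (A2) fails. Conversely, $F(s)=\frac12+\frac12(1+s)^{-2}$ satisfies (A2), but $p(t)=te^{-t}/2$ is not convex.

*Cascaded lags.* A response of relative degree at least two has $p(0)=0$ and $\int p=1$. A convex function that tends to zero is nonnegative and nonincreasing, so (A1) fails. In particular, adding a first-order measurement filter to a first-order inverter puts it under Theorem 3.

## V. Conclusions and Future Work

For inverters with admissible linear responses, the summability hypothesis of [1] can be dropped, and the ADMM-based controller may be sampled arbitrarily fast. No larger family of stable rational scalar responses gives the same guarantee for all networks and convex costs. Apart from effects absorbed in the summable term $\xi$, the analysis does not cover nonlinear inverters, unequal or coupled active and reactive dynamics, irregular sampling, or time-varying loads. These cases are left for future work.

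## Appendix A: Proof of Lemma 1

In Option 1, $\Delta^k$ minimizes $H(\Delta)+\frac\rho2\|\Phi\Delta+d-m^{k-1}\|^2$ over $\mathcal V$. This objective is strongly convex, so $\Delta^k$ is Lipschitz in $m^{k-1}$. In Option 2,

$$
\Delta^k=\mathcal P_{\mathcal V}\big(L^{-1}[S\Delta^{k-1}-\nabla H(\Delta^{k-1})+\rho\Phi^\top(m^{k-1}-d)]\big).
$$

This is Lipschitz in $z^{k-1}$, because either $S\succ0$ or $\nabla H$ is constant. Next, $\lambda^k=\rho(m^{k-1}-v^k)$ and $u^k=\operatorname{prox}_{\mathcal G/\rho}(v^k-\lambda^k/\rho)$. These formulas define $\mathcal T$, and (2) gives $\mathcal T(z^*)=w^*$.

The optimality condition for $\Delta^k$, combined with (5c), reads

$$
f^k:=\Phi^\top\lambda^k-S\,\delta\Delta^k\in\nabla H(\Delta^{k'})+N_{\mathcal V}(\Delta^k), \tag{11}
$$

where $k'=k$ in Option 1 and $k'=k-1$ in Option 2. Let a tilde denote the deviation from the starred value, with $f^*:=\Phi^\top\lambda^*$. By (5c), $\delta m^k=y^k-v^k$. Therefore

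$$
\begin{aligned}
&\langle\tilde f^k,\tilde\Delta^k\rangle+\langle\tilde g^k+\rho(u^k-y^k),\tilde y^k\rangle\\
&\quad=\langle\tilde\lambda^k+\rho\tilde y^k,\,v^k-y^k\rangle-\langle S\,\delta\Delta^k,\tilde\Delta^k\rangle\\
&\quad=-\langle\tilde z^k,\delta z^k\rangle=-\tfrac12\delta\|\tilde z^k\|^2-\tfrac12\|\delta z^k\|^2.
\end{aligned} \tag{12}
$$

In Option 1, $\langle\tilde f^k,\tilde\Delta^k\rangle\ge0$ by monotonicity, and (6) holds with $\mu=1/2$. The same is true in Option 2 if $\gamma=0$. Otherwise, put $a:=\nabla H(\Delta^{k-1})-\nabla H(\Delta^*)$. Monotonicity of $N_{\mathcal V}$ and cocoercivity of $\nabla H$ give

$$
\langle\tilde f^k,\tilde\Delta^k\rangle\ge\tfrac1\gamma\|a\|^2+\langle a,\delta\Delta^k\rangle\ge-\tfrac\gamma4\|\delta\Delta^k\|^2\ge-\tfrac1{4\vartheta}\|\delta z^k\|^2. \tag{13}
$$

Thus (6) holds with $\mu=\frac12-\frac1{4\vartheta}$.

For $k\ge2$, the backward differences satisfy the same linear relations as the deviations. Hence (12) holds with differences in place of deviations. Comparing (11) at $k$ and $k-1$, as in (13), gives

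$$
\langle\delta f^k,\delta\Delta^k\rangle\ge-(\tfrac12-\mu)\|\delta\delta z^k\|^2 .
$$

This proves (7). ∎

## Appendix B: Proof of Lemma 2

Rescale time so that $h=1$. Since $p$ is convex and tends to zero, it is nonnegative and nonincreasing. Letting $\Omega\to\infty$ in (A2) gives $\beta\ge0$. Thus $q_n\ge0$.

*Step 1: proof of (8).* On the finite-dimensional space of functions $\varphi(t)=c^\top e^{At}x$, define

$$
\|\varphi\|_*:=\int_0^1|\varphi(t)-2\varphi(t+1)+\varphi(t+2)|\,dt .
$$

If $\|\varphi\|_*=0$, the second difference vanishes for all $t$ by analyticity. Then $n\mapsto\varphi(t+n)$ is affine and tends to zero, so $\varphi=0$. Hence $\|\cdot\|_*$ is a norm, and there is $\kappa>0$ with $\kappa\int_1^2\varphi\le\|\varphi\|_*$ for all $\varphi$.

Take $\varphi=p(\cdot+n-1)$. By (A1) and $\beta\ge0$, we have $\|\varphi\|_*\le q_{n-1}-2q_n+q_{n+1}$, which gives (8). As $q$ is convex and tends to zero, it is nonincreasing.

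*Step 2: reduction of (9).* It suffices to consider $\omega\in(0,\pi]$. Put $\zeta:=e^{-j\omega}$ and

$$
\sigma(t):=\int_t^\infty p,\qquad r:=1-2\sigma,\qquad\psi(t):=\sigma(t)+2\sum_{l\ge1}\sigma(t+l)\cos l\omega .
$$

Apply to $F$ the input equal to $\zeta^{-k}$ on $(k-1,k]$ for all $k\in\mathbb Z$. For $x\in(0,1]$, the output at time $k-1+x$ is $(1-Z_x)\zeta^{-k}$, where

$$
Z_x:=(1-\zeta)\sum_{n\ge0}\sigma(x+n)\zeta^n .
$$

In particular, $F_h(\omega)=1-Z_1$. Both input and output are $e^{j\omega t}$ times a 1-periodic function, and $F$ multiplies the $l$th Fourier coefficient by $F(j(\omega+2\pi l))$. Parseval's identity and (A2) therefore give

$$
\int_0^1|1-2Z_x|^2\,dx\le1. \tag{14}
$$

Expanding the square gives $|Z_x|^2=|1-\zeta|^2\sum_{n\ge0}\sigma(x+n)\psi(x+n)$. The identity

$$
\cos n\omega-\cos(n+1)\omega=\tfrac12|1-\zeta|^2\Big(1+2\sum_{l=1}^n\cos l\omega\Big)
$$

gives $\operatorname{Re}Z_x=\frac12|1-\zeta|^2\sum_{n\ge0}\psi(x+n)$. Consequently,

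$$
1-|1-2Z_x|^2=2|1-\zeta|^2\sum_{n\ge0}r(x+n)\psi(x+n).
$$

Thus (14) says that $\int_0^\infty r\psi\ge0$, while (9) is equivalent to $\sum_{n\ge1}r(n)\psi(n)\ge0$.

*Step 3: comparison of sums and integrals.* The function $r$ is concave, nondecreasing, and tends to $1$. Put $R(t):=\int_0^tr$ and $\Sigma_n:=\sum_{l=1}^nr(l)$. Let $M$ be the least positive integer with $R(M)\ge0$, and let $c_0:=(M-1)/M$. We claim that

$$
\Sigma_{\lfloor t\rfloor}\ge c_0R(t)\qquad(t\ge0). \tag{15}
$$

Since $R$ is convex, it suffices to show $\Sigma_n\ge c_0R(n+1)$ and $\Sigma_n\ge c_0R(n)$ for all $n\ge0$.

The mean of a concave function over an interval with a fixed center is nonincreasing in the length of the interval. Hence

$$
\Sigma_n\ge\int_{1/2}^{n+1/2}r\ge\frac n{n+1}R(n+1)\ge c_0R(n+1).
$$

The last step holds because $R(t)/t$ is nondecreasing: the numbers $\frac n{n+1}-c_0$ and $R(n+1)$ are both negative if $n+1<M$, and both nonnegative otherwise.

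The second inequality is trivial for $n=0$. It follows from the first if $r(n)\ge0$, since then $R(n)\le R(n+1)$. Suppose that $r(n)<0$. Concavity gives $r(M/2)\ge R(M)/M\ge0$, so $n<M/2$. For $1\le l\le n$, concavity on $[l-\frac12,\frac M2]$ and $r(l-\frac12)<0$ give

$$
r(l)\ge\frac{M-2l}{M-2l+1}\,r(l-\tfrac12)\ge c_0\,r(l-\tfrac12)\ge c_0\int_{l-1}^lr .
$$

Summing over $l$ completes the proof of (15).

*Step 4: conclusion.* Two summations by parts and (A1) give

$$
-\psi'(t)=\sum_{l\ge0}\big[p(t+l)-2p(t+l+1)+p(t+l+2)\big]\,|1+\zeta+\dots+\zeta^l|^2\ge0 .
$$

Both $\psi$ and $\psi'$ decay exponentially. By Fubini's theorem and (15),

$$
\sum_{n\ge1}r(n)\psi(n)=\int_0^\infty\Sigma_{\lfloor t\rfloor}(-\psi'(t))\,dt\ge c_0\int_0^\infty R\,(-\psi')=c_0\int_0^\infty r\psi\ge0 .
$$

This proves (9). ∎

## Appendix C: Proof of Lemma 3

We use the discrete-time bounded-real lemma, a case of the Kalman–Yakubovich–Popov lemma [23]. If $(\mathsf A,\mathsf B,\mathsf C,\mathsf D)$ is a minimal realization of a stable filter with gain at most one on the unit circle, then there is $X\succeq0$ such that, for all $x$ and $a$,

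$$
(\mathsf Ax+\mathsf Ba)^\top X(\mathsf Ax+\mathsf Ba)-x^\top Xx\le\|a\|^2-\|\mathsf Cx+\mathsf Da\|^2 .
$$

By (9), this applies to the rational filter $a\mapsto2q*a-a$ on $\mathbb R^2$-valued sequences. Set $J_n:=\frac12X^{1/2}\mathsf A^n\mathsf B$, or $J:=0$ if the filter is static. For every sequence $a$ that is bounded in the past,

$$
\delta\|(J*a)^k\|^2\le\langle a^k-(q*a)^k,\,(q*a)^k\rangle. \tag{16}
$$

Applying (16) to $a=u-u^*$ and to $a=\delta u$ accounts for the terms of (10) that carry the factor $\rho$.

For the other terms, observe that

$$
\begin{aligned}
\langle g^k-g^*,u^{k-n}-u^*\rangle+b_n^k={}&\big[\mathcal G(u^{k-n})-\mathcal G(u^*)-\langle g^*,u^{k-n}-u^*\rangle\big]\\
&+\big[\mathcal G(u^*)-\mathcal G(u^k)-\langle g^k,u^*-u^k\rangle\big]\ge0 .
\end{aligned}
$$

Multiplying by $q_n$, summing, and using $b_0^k=0$, we obtain

$$
\langle g^k-g^*,\bar y^k-u^*\rangle\ge-\sum_{n\ge1}q_nb_n^k. \tag{17}
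$$

Direct expansion also gives $\langle\delta g^k,\delta u^{k-n}\rangle=b_{n+1}^k-b_n^k+b_{n-1}^{k-1}-b_n^{k-1}$. Hence

$$
\langle\delta g^k,\delta\bar y^k\rangle=q_0b_{-1}^{k-1}+\sum_{n\ge1}(q_{n-1}-q_n)b_n^k-\sum_{n\ge1}(q_n-q_{n+1})b_n^{k-1}. \tag{18}
$$

All series converge, because the sequences are constant for $k\le1$. Add $\alpha$ times (17) to (18), and discard $q_0b_{-1}^{k-1}\ge0$. By (8), the resulting coefficient of $b_n^k$ satisfies

$$
q_{n-1}-q_n-\alpha q_n\ge q_n-q_{n+1}.
$$

This proves (10). ∎

## Appendix D: Proof of Theorem 1

*Step 1: a Lyapunov function.* Let $\kappa$ be the smallest of the constants given by Lemma 2 for the $N$ inverters. From now on, $A^k$ and $B^k$ denote the sums over the inverters of the quantities in Lemma 3. For $w^*\in W^*$, define the nonnegative sequences

$$
E^k:=\tfrac12\|\delta z^k\|^2+B^k,\qquad V^k(w^*):=\kappa\big(\tfrac12\|z^k-z^*\|^2+A^k\big)+E^k .
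$$

Let $e^k:=y^k-\bar y^k$. The sequence $e^k-\xi^k$ is the difference of two outputs of the same stable system, driven by the same input for $t>0$. It therefore decays exponentially, and $\sum_k\|e^k\|<\infty$.

Put $M_k:=\max_{0\le l\le k}\|z^l-z^*\|$. By Lemma 1, $\|u^l-u^*\|$, $\|g^l-g^*\|$, and $\|\bar y^l-u^*\|$ are at most $CM_k$ for $l\le k$. Replacing $y$ by $\bar y$ thus changes the inner products in (6) and (7) by at most

$$
\epsilon^k:=C(1+M_k)(\|e^k\|+\|e^{k-1}\|),
$$

where $C$ is independent of $w^*$. Combine $\kappa$ times (6), (7), and (10) with $\alpha=\kappa$. Separately, combine (7) and (10) with $\alpha=0$. After enlarging $C$, we obtain for $k\ge2$

$$
\delta V^k+\kappa\mu\|\delta z^k\|^2\le\epsilon^k,\qquad\delta E^k\le\epsilon^k. \tag{19}
$$

Summing the first inequality gives $\frac\kappa2\|z^l-z^*\|^2\le V^1+C(1+M_k)$ for $1\le l\le k$. Hence $M_k$ is bounded and $\epsilon^k$ is summable. It follows that $w^k$ is bounded, that $\sum_k\|\delta z^k\|^2<\infty$, and that $V^k(w^*)$ converges for every $w^*\in W^*$.

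*Step 2: bounds on the residuals.* Let $c_n$ be the largest value of $q_n+\|J_n\|$ among the inverters. Choose $\theta\in(0,1)$ such that $(n+1)c_n$ and $\|e^n-\xi^n\|$ are $O(\theta^n)$. The sequence

$$
\Theta^k:=\theta^k+\sum_{l=1}^k\theta^{k-l}\|\delta z^l\|^2
$$

is summable.

By Lemma 1, $\|\delta u^l\|+\|\delta g^l\|\le C\|\delta z^{l-1}\|$ for $l\ge2$, and the left side vanishes for $l\le1$. Using $\|a^k-a^{k-n}\|^2\le n\sum_{l=0}^{n-1}\|\delta a^{k-l}\|^2$, we get

$$
\sum_{n\ge0}c_n\big(\|u^k-u^{k-n}\|^2+\|g^k-g^{k-n}\|^2+\|\delta u^{k-n}\|^2\big)\le C\Theta^k .
$$

For each inverter, $b_n^k\le\langle g^k-g^{k-n},u^k-u^{k-n}\rangle$. The Cauchy–Schwarz inequality now yields

$$
E^k+\|u^k-\bar y^k\|^2\le C\Theta^k,\qquad A^k\le C(\|u^k-u^*\|^2+\Theta^k).
$$

The three blocks of $D(w^k)$ are bounded as follows.

- The third equals $v^k-u^k=y^k-u^k-\delta m^k$.
- Since $u^k=\operatorname{prox}_{\mathcal G}(u^k+g^k)$, the first has norm at most $\|g^k+\lambda^k\|=\rho\|v^k-u^k\|$.
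- By (11), the second vanishes in Option 1. In Option 2 its norm is at most $\|S\,\delta\Delta^k\|+\gamma\|\delta\Delta^k\|\le C\|\delta z^k\|$.

Also, $\|z^k-z^*\|\le C(\|w^k-w^*\|+\|y^k-u^k\|)$. Altogether, with $C$ independent of $w^*$,

$$
E^k+\|u^k-y^k\|^2+\|D(w^k)\|^2\le C(\Theta^k+\|\xi^k\|^2), \tag{20}
$$

$$
V^k(w^*)\le C(\|w^k-w^*\|^2+\Theta^k+\|\xi^k\|^2). \tag{21}
$$

*Step 3: convergence.* The summability claim follows from (20). Let $w^\infty$ be a cluster point of $w^k$. Continuity of $D$ gives $w^\infty\in W^*$. By (21), $V^k(w^\infty)$ tends to zero along a subsequence. Since it converges, its limit is zero. Therefore $z^k\to z^\infty$ and $w^k=\mathcal T(z^{k-1})\to w^\infty$. Finally, (20) gives $y^k\to u^\infty$. ∎

## Appendix E: Proof of Theorem 2

With $\xi=0$ we have $\epsilon^k=O(\theta^k)$. By (19) and (20), the nonnegative sequence $E^k+\sum_{l>k}\epsilon^l$ is nonincreasing and summable. As in [21], it is therefore $o(1/k)$. So is $\|\delta z^k\|^2$, and splitting the sum that defines $\Theta^k$ at $l=k/2$ gives $\Theta^k=o(1/k)$. Part 1 follows from (20).

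For part 2, let $U^k$ be the infimum of $V^k(w^*)$ over all $w^*\in W^*$ with $\|w^*-w^\infty\|\le1$. On this set $M_k$ is uniformly bounded, so (19) gives

$$
U^k\le U^{k-1}-\kappa\mu\|\delta z^k\|^2+C\theta^k .
$$

For large $k$, the set contains a point of $W^*$ nearest to $w^k$. The error bound, (20), and (21) then give $U^k\le C\Theta^k$.

Put $X^k:=U^k+\kappa\mu\Theta^k$. Since $\Theta^k=\theta\Theta^{k-1}+\|\delta z^k\|^2$, there is $\nu\in(0,1)$ such that, for large $k$,

$$
X^k\le X^{k-1}-\kappa\mu(1-\theta)\Theta^{k-1}+C\theta^k\le\nu X^{k-1}+C\theta^k .
$$

Thus $\Theta^k$ and $\|\delta z^k\|$ decay geometrically, and so does $\|z^k-z^\infty\|$. Lemma 1 and (20) complete the proof. ∎

## Appendix F: Proof of Theorem 3

*Step 1: reduction to scalar channels.* Take $\Phi=I$, $d=0$, zero costs, and $\rho=L=1$. Assumption 3 holds with $\gamma=0$, and both options give $v^k=\mathcal P_{\mathcal V}(y^{k-1}+\lambda^{k-1})$. The controller equations are equivalent to

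$$
\lambda^k=\lambda^{k-1}+y^{k-1}-v^k,\qquad g^k=v^k-\lambda^k-u^k, \tag{22}
$$

together with $g_i^k\in N_{\mathcal Y_i}(u_i^k)$ and $\lambda^k\in N_{\mathcal V}(v^k)$. All reactive components will be zero, so each inverter is treated as scalar.

Fix an odd integer $K$. A *channel* consists of a response, a compact interval $\mathcal Y$, and real $K$-periodic sequences $u,g$ with $g^k\in N_{\mathcal Y}(u^k)$. Write $u^k=\sum_l\hat u_le^{j\omega_lk}$, with $\omega_l:=2\pi l/K$, and put $\zeta_l:=e^{-j\omega_l}$. The periodic output $y=q*u$ and the periodic solution of (22) are given by

$$
\hat y_l=F_h(\omega_l)\hat u_l,\qquad\hat\lambda_l=\frac{\zeta_l\hat y_l-\hat u_l-\hat g_l}{2-\zeta_l},\qquad\hat v_l=\zeta_l\hat y_l-(1-\zeta_l)\hat\lambda_l. \tag{23}
$$

Here $F_h$ belongs to the response of the channel. Since that response is stable, the periodic output is realized by a suitable initial state. Define the *signature* of the channel as

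$$
\chi(n):=\frac1K\sum_{k=1}^K\lambda^k(v^k-v^{k-n})=\sum_{0<l<K/2}\big[a_l^K(1-\cos n\omega_l)+b_l^K\sin n\omega_l\big], \tag{24}
$$

where $a_l^K-jb_l^K=2\overline{\hat\lambda_l}\,\hat v_l$. Scaling $u,g,\mathcal Y$ by $t>0$ multiplies $\chi$ by $t^2$.

Suppose that the signatures of finitely many channels have a positive sum at every $n\not\equiv0\pmod K$. Assign one inverter to each of the $K$ time shifts of each channel. The stacked vectors then satisfy

$$
\langle\lambda^k,v^k-v^{k-n}\rangle=K\sum_{\rm channels}\chi(n)>0\qquad(n\not\equiv0). \tag{25}
$$

Hence $\lambda^k\in N_{\mathcal V}(v^k)$ for $\mathcal V:=\operatorname{conv}\{v^1,\dots,v^K\}$, and we have a periodic trajectory. The means of $v$, $y$, and $u$ coincide, so the instance is feasible. Zero is a multiplier, and Assumption 1 holds. It remains to construct such channels.

*Step 2: removing the odd part.* Use the response $1$. Take either $\mathcal Y=\{0\}$, $u=0$, $g^k=\cos\omega_lk$, or $\mathcal Y=[-1,1]$, $u^k=\cos\omega_lk$, $g=0$. By (23), the first choice gives $\hat v_l=-(1-\zeta_l)\hat\lambda_l$, and the second gives $\hat\lambda_l=-(1-\zeta_l)\hat v_l$. Their signatures are positive multiples of

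$$
\pm\sin n\omega_l-\tan(\omega_l/2)(1-\cos n\omega_l).
$$

Adding scaled copies of these channels therefore removes every $b_l^K$ from (24), and replaces $a_l^K$ by

$$
\tilde a_l^K:=a_l^K-|b_l^K|\tan(\omega_l/2). \tag{26}
$$

*Step 3: a channel with response $F$.* Let $u\ge0$ and $g\le0$ be smooth $T$-periodic functions with $ug=0$. Their samples form a channel with $\mathcal Y=[0,\max u]$. Let $y$ be the periodic continuous-time output for the input $u$, put $\Omega_l:=2\pi l/T$, and define

$$
\Gamma(\tau):=\frac1T\int_0^T(y-u-g)(t)\Big[y(t)-\frac{y(t-\tau)+y(t+\tau)}2\Big]dt=\sum_{l\ge1}a_l(1-\cos\Omega_l\tau).
$$

In terms of continuous-time Fourier coefficients, $a_l=2\operatorname{Re}[\overline{(\hat y_l-\hat u_l-\hat g_l)}\,\hat y_l]$. Moreover,

$$
\Gamma''(0)=-\frac1T\int_0^T(y-u)\ddot y+\frac1T\int_0^Tg\ddot y .
$$

We choose $T,u,g$ so that $\Gamma''(0)>0$.

- If (A2) fails at $\Omega>0$, take $T=2\pi/\Omega$, $u=1+\cos\Omega t$, and $g=0$. Then $\Gamma''(0)=\frac{\Omega^2}8(|2F(j\Omega)-1|^2-1)>0$.
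- If (A1) fails, choose $t_0>0$ with $p''(t_0)<0$, and then $T>t_0$ so large that $\sum_{l\ge0}p''(t_0+lT)<0$. Let $u$ be a sufficiently narrow periodic bump at $0$. Near $t_0$ we have $u=0$ and $\ddot y<0$. Let $-g$ be a sufficiently tall bump supported there.

Call the resulting function $\Gamma_1$. It is smooth, even, $T$-periodic, and zero at $0$. Hence there are $\varepsilon,B_0>0$ and $\tau_1\in(0,T/2)$ such that

$$
\Gamma_1(\tau)-3\varepsilon(1-\cos\Omega_1\tau)\ge\begin{cases}0,&|\tau|\le\tau_1,\\-B_0,&\tau_1\le|\tau|\le T/2.\end{cases} \tag{27}
$$

*Step 4: a slow first-order channel.* Let $\varphi,f\ge0$ be nonzero smooth $T$-periodic bumps, supported modulo $T$ in $[-\tau_1/2,0]$ and $[0,\tau_1/2]$, respectively. Use the response $1/(1+\tau_0s)$ with $u=\tau_0\varphi$ and $g=-f$. The term $y-u=-\tau_0\dot y$ contributes nothing to $a_l$. The corresponding function $\Gamma_2$ thus has coefficients

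$$
2\operatorname{Re}\frac{\overline{\hat f_l}\,\hat\varphi_l}{j\Omega_l+1/\tau_0}.
$$

As $\tau_0\to\infty$, they converge in the norm $\sum_ll^2|a_l|$ to the coefficients of an even function $\Gamma_\infty$ with $\Gamma_\infty(0)=0$ and

$$
\Gamma_\infty'(\tau)=\frac1{2T}\int_0^Tf(t)\,[\varphi(t-\tau)-\varphi(t+\tau)]\,dt .
$$

For $0\le\tau\le T/2$, the product $f(t)\varphi(t+\tau)$ vanishes. Hence $\Gamma_\infty$ is nondecreasing on $[0,T/2]$, and it equals $\frac1{2T}\int_0^Tf\int_0^T\varphi$ on $[\tau_1,T/2]$. Scale $f$ so that this value is at least $B_0$.

Since $1-\cos lx\le l^2(1-\cos x)$, (27) lets us fix $\tau_0$ so large that

$$
\Gamma_1(\tau)+\Gamma_2(\tau)\ge2\varepsilon(1-\cos\Omega_1\tau)\qquad\text{for all }\tau. \tag{28}
$$

*Step 5: sampling.* For small $h$, choose an odd $K$ with $|K-T/h|\le1$. Sample the two pairs $(u,g)$ at the times $kT/K$. Let $a_l^K,b_l^K$ now denote the coefficients of the sum of the two signatures, and $a_l$ those of $\Gamma_1+\Gamma_2$.

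Fix $l$ and let $h\to0$. The discrete Fourier coefficients of $u$ and $g$ tend to the continuous ones, and $\zeta_l\to1$. For each of the two responses,

$$
F_h(\omega_l)=\beta+\int_0^\infty p(t)e^{-j\lfloor t/h\rfloor\omega_l}\,dt\to F(j\Omega_l).
$$

By (23), $a_l^K\to a_l$.

By smoothness, the discrete Fourier coefficients of $u$ and $g$ are $O(l^{-3})$, uniformly for $0<l<K/2$. Also, $|F_h|\le|\beta|+\int|p|$ and $|2-\zeta_l|\ge1$. Thus $|a_l^K|+|b_l^K|\le Cl^{-6}$, uniformly in $h$. Finally, $K\ge2l+1$ gives $\tan(\omega_l/2)\le\cot\frac\pi{4l+2}\le2l$, and $\tan(\omega_l/2)\to0$ for fixed $l$.

Set $\tilde a_l^K:=0$ for $l>K/2$. Dominated convergence and (26) give

$$
\sum_{l\ge1}l^2|\tilde a_l^K-a_l|\to0\qquad(h\to0).
$$

Choose $h_0$ so that this sum is at most $\varepsilon$ for $h<h_0$. After the channels of Step 2 are added, (28) shows that the total signature satisfies

$$
\sum_l\tilde a_l^K(1-\cos n\omega_l)\ge(\Gamma_1+\Gamma_2)(nT/K)-\varepsilon(1-\cos n\omega_1)\ge\varepsilon(1-\cos n\omega_1).
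$$

Step 1 now applies. After decreasing $h_0$ if necessary, the samples of $\varphi$ are nonconstant. Their output is also nonconstant, because the sampled transfer function of a first-order lag never vanishes.

*Step 6: prescribed $\Phi$ and $\mathcal V$ in Option 1.* Scale all channels so that $\Delta^k:=\Phi^{-1}v^k$ lies in the prescribed box. For $t>0$, let $\mathcal C:=\operatorname{conv}\{v^k-t\lambda^k:1\le k\le K\}$. Since (25) is strict, $\mathcal P_{\mathcal C}(v^k)=v^k-t\lambda^k$ for all $k$ when $t$ is small. The function

$$
H(\Delta):=\frac1{2t}\operatorname{dist}^2(\Phi\Delta,\mathcal C)
$$

is convex with Lipschitz gradient, and $\nabla H(\Delta^k)=\Phi^\top\lambda^k$. The same sequences therefore satisfy (5a), (5c), and (5d). The feasible set is a nonempty compact polyhedron, so $W^*\ne\emptyset$. ∎
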